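# LAPLACIAN TENSORS THAT COUNT THE CUT EDGES OF A HYPERGRAPH EXACTLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian tensor of Chen, Qi, and Zhang [*SIAM J. Sci. Comput.*, 39 (2017), pp. A2508–A2537] is a sum of even powers of linear forms whose value only approximates the number of cut edges. They asked for a cost function that is equivalent to this number. We prove that every $k$-uniform hypergraph has a Laplacian tensor of the same type, of order $O(k)$, whose value at every partition is exactly the weight of the cut. This order is optimal up to a constant factor. For every even order $r$, we determine the least distortion of such a tensor on one edge up to an additive constant; it is asymptotic to $k/(er)$ when $1\ll r\ll k$. The distortion can tend to one if $r/k$ is bounded below by a constant larger than $\ln 2$, and it cannot if $r/k$ is bounded above by a smaller constant. In particular, the conventional order $r=k$ admits relative error $O(k^{-1}\ln^2k)$. Finally, bounded distortion requires order $\Omega(k/\ln^2k)$ even for arbitrary convex forms, whereas order $O(\sqrt k)$ suffices for sums of squares.

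**Key words.** convex form, Fiedler vector, hypergraph partitioning, Laplacian tensor, sum of powers

**AMS subject classifications.** 05C50, 05C65, 15A69, 41A17

## 1. Introduction.

Spectral graph partitioning rests on two properties of the Laplacian matrix. Its quadratic form is a sum of squares of linear forms, and its value at the indicator vector of a vertex set is the weight of the cut. The first property supplies a convex energy and a spectral theory. The second makes the Fiedler vector the solution of a relaxed cut problem.

For hypergraphs, the existing approaches keep only part of this structure. One approach replaces each edge by a graph. Ihler, Wagner, and Wagner [8] showed that, in general, no graph on the same vertices reproduces the cuts of a hypergraph; see [9] for approximate replacements. A second approach charges an edge by the range of the values on its vertices [2, 6]. This cost is convex and exact, but it is not a polynomial.

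The third approach uses tensors. At a zero-one vector, the Laplacian tensor of Qi [12] charges a cut edge by the number of its vertices on one side [10]. Hu and Qi [7] introduced a star cost, which is a sum of $k$th powers of linear forms on an edge of even size $k$. Chen, Qi, and Zhang [3] normalized this tensor and used its decomposition into powers to characterize and compute a Fiedler vector. Their cost is not the cut, and they closed with the problem of designing a better cost function and relating its value, if possible by an equivalence, to the number of cut edges. The discrepancy is large: for large $k$, the star cost charges about $2^k/(ek)$ times more for separating one vertex than for bisecting the edge.

In this paper, we show that both properties of the graph Laplacian can be kept. There is an absolute constant $C$ such that, for every even $r\ge C(k-1)$, the cut function of an edge with $k$ vertices is exactly a sum of $r$th powers of linear forms (Theorem 3.2). No polynomial of degree less than $k-1$ is exact.

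We then determine what lower orders can achieve. The least distortion of a sum of $r$th powers is $k\mu_r+O(1)$ for an explicit $\mu_r\sim1/(er)$ (Theorem 4.2). Asymptotic exactness has a sharp threshold at $r=k\ln2$, and above it we give the tensor explicitly (Theorem 4.3). Up to logarithmic factors, the lower bound $k/r$ holds for every convex form (Theorem 4.5). Thus the square-root saving in degree that Chebyshev polynomials give for the OR function [11] is unavailable to convex forms. We do not compute $C$, and exactness at the order $r=k$ itself is obtained only for $k=2,4,6$.

In geometric terms, Theorem 3.2 gives $\Omega(r)$ vectors in $\ell_r$, for large even $r$, all of whose nonempty subset sums are unit vectors. The closest earlier results that we know are the following. Swanepoel [15] studied unit vectors whose subset sums have norm *at most* one. His example is the star configuration, and the constant $\ln2$ already appears in its analysis. The isolating parallelepipeds of [1] have all vertices but one at equal $\ell_r$ distance from a point. There the exceptional vertex is the farthest one, whereas here it must be at distance zero.

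The paper is organized as follows. Section 2 defines edge costs and their distortion. The exact tensor and its Fiedler vector are treated in section 3, and lower orders in section 4. Section 5 concludes, and Appendix A proves the analytic lemma behind the exact tensor.

## 2. Edge costs and Laplacian tensors.

### 2.1. Preliminary and motivation.

Throughout, $k\ge2$ is the size of an edge and $r\ge2$ is an even integer. We identify a symmetric tensor $\mathcal T$ of order $r$ with the form $\mathcal T\mathbf x^r$. The zero-one indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-one vector. A *split* is a nonempty proper subset of $\{1,\dots,k\}$.

**DEFINITION 2.1.** *An edge cost of order $r$ is a form $P$ of degree $r$ on $\mathbb R^k$ such that $P(\mathbf x+c\mathbf 1)=P(\mathbf x)$ for all $\mathbf x$ and $c$, and $P(\mathbf 1_S)>0$ for all splits $S$. Its distortion is*
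$$\frac{\max_S P(\mathbf 1_S)}{\min_S P(\mathbf 1_S)},$$
*where $S$ ranges over the splits. It is exact if $P(\mathbf 1_S)=1$ for all splits. It is decomposable if it is a finite sum of $r$th powers of real linear forms. We write $D(k,r)$ for the infimum of the distortions of decomposable edge costs.*

A decomposable edge cost $\sum_j(\mathbf a_j^\top\mathbf x)^r$ is convex, and $P(\mathbf 1)=0$ forces $\mathbf a_j^\top\mathbf 1=0$ for all $j$. Finite sums of $r$th powers form a closed convex cone [14]. Hence a convergent integral of $r$th powers against a positive measure is again such a sum.

Let $G=(V,E,\mathbf w)$ be a $k$-uniform hypergraph with positive weights and degrees $d_i=\sum_{e\ni i}w_e>0$. A symmetric edge cost $P$ defines a Laplacian tensor and a normalized Laplacian tensor by
$$\mathcal L\mathbf x^r=\sum_{e\in E}w_eP\big((x_i)_{i\in e}\big),\qquad \widetilde{\mathcal L}\mathbf x^r=\sum_{e\in E}w_eP\big((x_i/\sqrt[r]{d_i})_{i\in e}\big).\tag{1}$$
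Let $\mathrm{cut}(X)$ be the total weight of the edges meeting both $X$ and $\overline X=V\setminus X$. If $1\le P(\mathbf 1_S)\le D$ for all splits, then
$$\mathrm{cut}(X)\le\mathcal L\mathbf 1_X^r\le D\,\mathrm{cut}(X).$$
Using labels $\pm1$ as in [3] only multiplies the middle term by $2^r$.

*Example 1.* The clique cost $\sum_{i<j}(x_i-x_j)^2$ has distortion $\lfloor k^2/4\rfloor/(k-1)$. The star cost of order $r$ is
$$P_*(\mathbf x)=\sum_{i=1}^k\Big(x_i-\frac1{k-1}\sum_{j\ne i}x_j\Big)^r .$$
For $|S|=t$, its value is
$$P_*(\mathbf 1_S)=t\Big(\frac{k-t}{k-1}\Big)^r+(k-t)\Big(\frac t{k-1}\Big)^r.\tag{2}$$
With $r=k$, it is a multiple of the cost in [3, 7]. The ratio of its values at $t=1$ and $t=k/2$ is then asymptotic to $2^k/(ek)$. For $k=10$ this ratio is about $35.7$, while the clique cost has distortion about $2.8$.

*Example 2.* Put $x(A)=\sum_{i\in A}x_i$ and $s=\sum_ix_i$. Let $\sum'$ run over the bisections of the edge, taking one side $A$ of each. For $k=r=4$, the form
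$$13\sum_i(4x_i-s)^4+20\sum\nolimits'(2x(A)-s)^4$$
equals $1152$ on every split. For $k=r=6$, the form
$$5645\sum_i(6x_i-s)^6+6832\sum_{|A|=2}(3x(A)-s)^6+49329\sum\nolimits'(2x(A)-s)^6$$
equals $90979200$ on every split. Indeed, its three sums are $(15630,330,10)$, $(8448,4488,256)$, and $(4374,4374,738)$ for $|S|=1,2,3$, respectively.

*Remark.* Direct interpolation gives an exact decomposable cost for $r\ge k\ln(4k)$. For each complementary pair of splits, let $\ell_A(\mathbf x)$ be the mean of $\mathbf x$ on $A$ minus its mean off $A$. Given $S$, choose the side $A$ so that $\ell_A(\mathbf 1_S)\ge0$. Then $\ell_A(\mathbf 1_S)\le1-|A\triangle S|/k$. The matrix $[\ell_A(\mathbf 1_S)^r]$ therefore has unit diagonal and off-diagonal row sums at most $(1+e^{-r/k})^k-1<1/3$. By the Neumann series, the equations $\sum_Ac_A\ell_A(\mathbf 1_S)^r=1$ have a solution with $|c_A-1|\le1/2$. When $r=O(k)$ and $k$ is large, diagonal dominance fails and another method is needed.

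### 2.2. Two elementary lemmas.

From now on, $N=k-1$.

**LEMMA 2.2.** *Let $Q$ be a form of degree $r$ on $\mathbb R^N$, and put $P(\mathbf x)=Q(x_1-x_k,\dots,x_N-x_k)$. The values of $P$ on splits are the values $Q(\mathbf 1_T)$ for nonempty $T\subseteq\{1,\dots,N\}$. A split $S$ corresponds to a set $T$ of size $|S|$ or $k-|S|$. Every exact edge cost has order $r\ge k-1$.*

*Proof.* At $\mathbf x=\mathbf 1_S$, the argument of $Q$ is $\mathbf 1_S$ if $k\notin S$, and it is minus the indicator of the complement of $S$ otherwise. Since $r$ is even, the first two claims follow. Every edge cost arises in this way. If it is exact, then $Q$ agrees on $\{0,1\}^N$ with $1-\prod_i(1-y_i)$. The multilinear representation of a function on the cube is unique, so $r\ge N$. ∎

Averaging an edge cost over permutations of the coordinates preserves convexity, decomposability, and upper and lower bounds on splits. We may therefore assume symmetry when convenient.

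**LEMMA 2.3.** *Let $P$ be a symmetric convex edge cost with $1\le P(\mathbf 1_S)\le D$ on all splits. Then, for every $i$ and $\mathbf x$,*
$$\Big(x_i-\frac1{k-1}\sum_{j\ne i}x_j\Big)^r\le P(\mathbf x)\le D\,\big(\max_jx_j-\min_jx_j\big)^r.\tag{3}$$
*In particular, $P$ vanishes only at constant vectors.*

*Proof.* Averaging $\mathbf x$ over the permutations that fix $i$ does not increase $P$. The result is a constant vector plus $(x_i-\frac1{k-1}\sum_{j\ne i}x_j)\mathbf 1_{\{i\}}$, which gives the lower bound. By convexity, $P\le D$ on $[0,1]^k$. Translation and scaling give the upper bound. ∎

## 3. An exact Laplacian tensor.

### 3.1. Edge costs from compound Poisson variables.

For $\lambda>0$ and $b\in\mathbb R$, let $\xi$ be the sum of a Poisson($\lambda$) number of independent standard exponential variables, minus $b$. Then
$$\mathbb Ee^{u\xi}=\exp\Big(\frac{\lambda u}{1-u}-bu\Big)\qquad\text{for }|u|<1.$$
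With independent copies $\xi_1,\dots,\xi_N$ of $\xi$, define
$$Q_{\lambda,b}(\mathbf y)=\frac1{r!}\,\mathbb E(\xi_1y_1+\dots+\xi_Ny_N)^r.\tag{4}$$
This is a sum of $r$th powers. Writing $[u^r]$ for the coefficient of $u^r$, its value at $\mathbf 1_T$ with $|T|=t$ is
$$f_{\lambda,b}(t)=[u^r]\exp\Big(t\Big(\frac{\lambda u}{1-u}-bu\Big)\Big).\tag{5}$$

We want a nonnegative combination of the functions (5) that equals one at $t=1,\dots,N$. At these integers, the constant one is the average of $1-e^{t\zeta}$ over a vertical segment of length $2\pi$. The next lemma represents $1-e^{t\zeta}$ approximately, with complex weights confined to a fixed sector. The sector provides the room needed to remove the error.

**LEMMA 3.1.** *There are absolute constants $K,\eta,\varepsilon>0$ with the following property. Let $B=(0,\varepsilon]\times[8-\varepsilon,8+\varepsilon]$. For every $r\ge K$ and every complex $\zeta$ with $|\zeta+4|\le\pi$, there is a bounded continuous function $w_\zeta:B\to\mathbb C$ such that*
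$$|w_\zeta|\le600\operatorname{Re}w_\zeta\tag{6}$$
*and, for all $t\ge0$,*
$$\Big|1-e^{t\zeta}-\iint_Bw_\zeta(\lambda,b)f_{\lambda,b}(t)\,d\lambda\,db\Big|\le Ke^{Kt-\eta r}.\tag{7}$$

*Proof.* See Appendix A. ∎

**THEOREM 3.2.** *There is an absolute constant $C$ such that, for every $k\ge2$ and every even $r\ge C(k-1)$, there is an exact decomposable edge cost of order $r$. Hence the least order of such a cost is $\Theta(k)$.*

*Proof.* Let $\mathbb K\subseteq\mathbb R^N$ be the set of finite nonnegative combinations of the vectors $(f_{\lambda,b}(t))_{t=1}^N$ with $(\lambda,b)\in B$. By Lemma 2.2, it suffices to prove that $\mathbf 1\in\mathbb K$.

Suppose not. Since $\mathbb K$ is a convex cone, weak separation gives a real vector $\boldsymbol\nu$ with $\max_t|\nu_t|=1$ such that
$$\sum_{t=1}^N\nu_t\le0\qquad\text{and}\qquad F(\lambda,b)\equiv\sum_{t=1}^N\nu_tf_{\lambda,b}(t)\ge0\quad\text{on }B.$$
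Put $q(\zeta)=\sum_t\nu_t(1-e^{t\zeta})$ and $I(\zeta)=\iint_Bw_\zeta F$. By (6) and $F\ge0$, we have $|I|\le600\operatorname{Re}I$. By (7), $|q-I|\le NKe^{KN-\eta r}$. Therefore,
$$|q(\zeta)|\le600\operatorname{Re}q(\zeta)+601NKe^{KN-\eta r}\qquad\text{for }|\zeta+4|\le\pi.$$

Average this inequality over $\zeta=-4+\mathrm i\varphi$ with $\varphi\in[-\pi,\pi]$. The mean of $q$ is $\sum_t\nu_t\le0$. The $t$th Fourier coefficient of $q$ is $-\nu_te^{-4t}$, so the mean of $|q|$ is at least $e^{-4N}$. We obtain
$$e^{-4N}\le601NKe^{KN-\eta r}.$$
This is false for $r\ge CN$ when $C\ge K$ is a sufficiently large absolute constant. The lower bound on the order is in Lemma 2.2. ∎

### 3.2. The Fiedler vector.

Recall that $\lambda$ is a Z-eigenvalue of $\mathcal T$ if $\mathcal T\mathbf x^{r-1}=\lambda\mathbf x$ for a real unit vector $\mathbf x$. Put $\boldsymbol\delta=[\sqrt[r]{d_i}]$ and, following [3], define
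$$\lambda_1(G)=\min\{\widetilde{\mathcal L}\mathbf x^r:\ \mathbf x^\top\mathbf x=1,\ \mathbf x^\top\boldsymbol\delta=0\}.\tag{8}$$

**COROLLARY 3.3.** *For every even $r\ge C(k-1)$, every $k$-uniform hypergraph $G$ without isolated vertices has tensors* (1) *that are sums of $r$th powers of linear forms, each supported on one edge, such that the following hold.*

(i) *$\mathcal L\mathbf 1_X^r=\mathrm{cut}(X)$ for all $X\subseteq V$, and the diagonal entries of $\widetilde{\mathcal L}$ are one.*

(ii) *$G$ is connected if and only if $\lambda_1(G)>0$. In that case, $\lambda_1(G)$ is the least positive Z-eigenvalue of $\widetilde{\mathcal L}$, and every minimizer in* (8) *is an associated Z-eigenvector.*

(iii) *Let $\omega(X)=\sum_{i\in X}d_i^{2/r}$. If* (8) *is restricted to vectors for which $x_i/\delta_i$ takes two values, its minimum is exactly*
$$\min_{\emptyset\ne X\subsetneq V}\ \mathrm{cut}(X)\Big(\frac1{\omega(X)}+\frac1{\omega(\overline X)}\Big)^{r/2}.$$

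*Proof.* Use the symmetrized cost from Theorem 3.2. Then (i) is immediate.

For (ii), we argue as in [3, Theorem 2.6]. By Lemma 2.3, $\widetilde{\mathcal L}\mathbf x^r=0$ exactly when $x_i/\delta_i$ is constant on each component. This gives the first claim. Translation invariance gives $\boldsymbol\delta^\top\widetilde{\mathcal L}\mathbf x^{r-1}=0$ for all $\mathbf x$. Thus every Z-eigenvector with a nonzero eigenvalue is feasible in (8). The same identity shows that the Lagrange multiplier of the constraint $\mathbf x^\top\boldsymbol\delta=0$ vanishes at a minimizer.

For (iii), suppose that $x_i/\delta_i$ takes one value on $X$ and another on $\overline X$. The constraints in (8) force the squared difference of these values to be $1/\omega(X)+1/\omega(\overline X)$. Now apply (i). ∎

### 3.3. Computational complexity.

The tensor need not be stored. By Carathéodory's theorem, the form $Q$ found in Theorem 3.2 is a combination of at most $N$ forms (4), with parameters depending only on $k$ and $r$. In terms of the power sums $p_j=\sum_iy_i^j$,
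$$Q_{\lambda,b}(\mathbf y)=[u^r]\exp\Big(\lambda\sum_{j=1}^rp_ju^j-bp_1u\Big).$$
Given the power sums, this coefficient takes $O(r^2)$ arithmetic operations. Since $Q$ is symmetric, symmetrizing $P$ only requires averaging over the $k$ choices of the distinguished vertex. Once the parameters are given, evaluating $\mathcal L\mathbf x^r$ therefore takes $O(|E|k^2r^2)$ exact arithmetic operations.

## 4. Laplacian tensors of lower order.

### 4.1. The least distortion.

Define
$$\mu_r=\max_{0\le\tau\le1}\big\{\tau(1-\tau)^r+(1-\tau)\tau^r\big\}.$$
The same polynomial occurs in the proof of [3, Lemma 2.7]. We have $\mu_2=1/4$, $\mu_r\le2/(er)$, and $\mu_r\sim1/(er)$. Both of our lower bounds for decomposable costs come from one scalar inequality.

**LEMMA 4.1.** *Let $r\ge4$ and $0\le\rho\le1$, and put*
$$T_\rho(x,y)=(1-\rho)^rx^r+r(1-\rho)^{r-1}x^{r-1}(y+\rho x).$$
*Then $(x+y)^r\ge T_\rho(x,y)+T_\rho(y,x)$ for all real $x,y$.*

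*Proof.* By symmetry and homogeneity, assume $x=1\ge|y|$. The function $T_\rho(x,\cdot)$ is the tangent of the convex function $(x+\cdot)^r$ at $-\rho x$, so $T_\rho(x,y)\le(x+y)^r$.

If $y\le0$, then
$$T_\rho(y,1)=(1-\rho)^{r-1}y^{r-1}\big[r+(1-\rho+r\rho)y\big]\le0,$$
and we are done. If $y>0$, the tangent bound at zero gives $T_\rho(1,y)\le1+ry$ and $T_\rho(y,1)\le y^r+ry^{r-1}$. These are four distinct terms of the binomial expansion of $(1+y)^r$. ∎

**THEOREM 4.2.** *For all $k\ge2$ and all even $r\ge2$,*
$$k\mu_r\le D(k,r)\le k\mu_r+7.$$

*Proof.* For independent bounded random variables $\xi,\xi'$ with mean zero, Lemma 4.1 with $\rho=0$ gives the known inequality
$$\mathbb E(\xi+\xi')^r\ge\mathbb E\xi^r+\mathbb E\xi'^r;$$
compare [4]. For $r=2$ it is an equality.

Let $P=\sum_j(\mathbf a_j^\top\mathbf x)^r$ be an edge cost with values in $[1,D]$ on splits. Let $\mathbf z$ have independent Bernoulli($\tau$) entries. Since $\mathbf a_j^\top\mathbf z=\sum_ia_{ji}(z_i-\tau)$, induction gives
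$$D\ge\mathbb EP(\mathbf z)\ge\mathbb E(z_1-\tau)^r\sum_iP(\mathbf 1_{\{i\}})\ge k\big[\tau(1-\tau)^r+(1-\tau)\tau^r\big].$$
This proves the lower bound.

For the upper bound, we add to the star cost a term that is bounded above and is not small on large splits. Let
$$Q_0(\mathbf y)=(r+1)\sum_{i=1}^N\int_0^{1/N}\Big(y_i-\beta\sum_jy_j\Big)^r d\beta .$$
For nonempty $T$ and $\tau=|T|/N$, integration gives
$$Q_0(\mathbf 1_T)=1-(1-\tau)^{r+1}+(1-\tau)\tau^r.$$
This is always less than $4/3$, and it exceeds $1-e^{-1/2}>1/3$ when $|T|>N/(2r)$. Let $P_0$ be the corresponding form in Lemma 2.2, and put $P=P_*+3P_0$.

Let $t=\min(|S|,k-|S|)$. If $t>N/(2r)$, then $3P_0(\mathbf 1_S)\ge1$. Otherwise, (2) gives $P_*(\mathbf 1_S)\ge t(1-r(t-1)/N)\ge1$. Hence $P\ge1$ on splits.

If $r\le k$, then $(k/N)^r\le1+3r/k$, by convexity in $r$ and $(k/N)^k\le4$. So (2) gives
$$P_*(\mathbf 1_S)\le(k/N)^rk\mu_r\le k\mu_r+3.$$
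If $r>k$, each term of (2) is at most $\max_{t\ge1}te^{-(t-1)}=1$. In both cases, $P\le k\mu_r+7$ on splits. ∎

### 4.2. The threshold for asymptotic exactness.

**THEOREM 4.3.** *Fix $c>0$, and let $k\to\infty$ with $r$ even.*

(i) *If $c<\ln2$ and $r\le ck$, then $D(k,r)\ge2e^{-c}-o(1)$, where $2e^{-c}>1$.*

(ii) *If $c>\ln2$ and $r\ge ck$, then $D(k,r)=1+O_c(k^{-1}\ln^2k)$.*

*Proof.* (i) For $r=2$, use Theorem 4.2. For $r\ge4$, take $\rho=1/N$ in Lemma 4.1. If $\mathbf a^\top\mathbf 1=0$, then $\sum_{j\ne i}(a_j+\rho a_i)=0$ for every $i$. Hence
$$\sum_{i<j}(a_i+a_j)^r\ge N(1-1/N)^r\sum_ia_i^r.$$
Sum this over the linear forms of a decomposable cost. Its mean value on pairs is then at least $2(1-1/N)^r$ times its mean value on singletons, which proves (i).

(ii) Fix $\beta_0\in(\ln2,c)$ and put $\theta=e^{-\beta_0}<1/2$. Let $M$ be the least integer with $(\theta/(1-\theta))^{M-1}\le1/k$, so that $M=\Theta_c(\ln k)$. Define
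$$U_{m,\beta}(\mathbf y)=\sum_{|A|=m}\Big(\frac1m\sum_{i\in A}y_i-\frac\beta r\sum_{i=1}^Ny_i\Big)^r$$
and
$$Q=\sum_{m=1}^{M-1}\big[(e^{\beta_0}-1)^m-(-1)^m\big]U_{m,\beta_0}+\int_0^{\beta_0}M(e^\beta-1)^{M-1}U_{M,\beta}\,d\beta.\tag{9}$$
All weights are nonnegative because $\beta_0>\ln2$. By Lemma 2.2, it suffices to show that $Q(\mathbf 1_T)=1+O_c(M^2/k)$ for $|T|=t\ge1$.

First, the sets $A\subseteq T$ contribute $\binom tm(1-\beta t/r)^r$ to $U_{m,\beta}(\mathbf 1_T)$. For any other $A$, the linear form has absolute value at most $\max(1-1/M,\beta_0/c)$, which is $1-1/M$ for large $k$. The total contribution of these other sets to (9) is at most $e^{O_c(M)}k^Me^{-r/M}=o(1/k)$.

Second, replace $U_{m,\beta}(\mathbf 1_T)$ in (9) by $\binom tme^{-\beta t}$. Let $Y$ be binomial with parameters $t$ and $1-\theta$. For $t\ge M$, the integrand becomes the density of the $M$th smallest value $Z$ among $t$ independent standard exponential variables. For $t<M$ it is zero. In both cases the integral is $\Pr(Y\ge M)$. The terms $(e^{\beta_0}-1)^m$ contribute $\Pr(1\le Y<M)$. The resulting value is therefore
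$$1-\theta^t\sum_{m=0}^{M-1}(-1)^m\binom tm=1-(-1)^{M-1}\binom{t-1}{M-1}\theta^t.$$
It differs from one by at most $(\theta/(1-\theta))^{M-1}\le1/k$, since $\binom{t-1}{M-1}(1-\theta)^{M-1}\theta^{t-M}\le1$.

Finally, $0\le e^{-x}-(1-x/r)^r\le x^2e^{-x}/r$ for $0\le x\le r$. So the replacement changes (9) by at most
$$\frac{t^2}r\Big(2\beta_0^2\Pr(Y<M)+\mathbb E\big[Z^2;\,Z\le\beta_0\big]\Big),$$
where the last term is absent if $t<M$. For $t\le6M$, this is $O_c(M^2/r)$. For $t>6M$, we have $\Pr(Y<M)\le2^M\mathbb E2^{-Y}\le2^M(3/4)^t$. Also, $Z$ is a sum of $M$ independent exponential variables with means at most $2/t$, so $\mathbb EZ^2\le4M(M+1)/t^2$. The change is again $O_c(M^2/r)$. ∎

Since $1>\ln2$, formula (9) applies at the order $r=k$ used in [3]. At that order, it reduces the distortion from exponential in $k$ to $1+O(k^{-1}\ln^2k)$.

### 4.3. Convex edge costs.

If convexity is given up, a much lower order suffices. The following construction homogenizes the Chebyshev approximation of Nisan and Szegedy [11]. Here $T_m$ is the Chebyshev polynomial of degree $m$.

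**PROPOSITION 4.4.** *For $0<\epsilon<1$, there is an edge cost of order $O(\sqrt k\ln(2/\epsilon))$ that is a sum of squares and has distortion at most $1+\epsilon$.*

*Proof.* Let $\ell$ be the decreasing affine map of $[k-1,k^2]$ onto $[-1,1]$. Then $\ell(0)\ge1+1/k$. Choose an odd $m=O(\sqrt k\ln(2/\epsilon))$ with $T_m(\ell(0))\ge3/\epsilon$. The polynomial
$$R(v)=\frac1v\Big(1-\frac{T_m(\ell(v))}{T_m(\ell(0))}\Big)$$
has degree $m-1$ and is nonnegative on $[0,\infty)$. Hence $R=R_1^2+vR_2^2$, with both terms of degree at most $m-1$. Put $v_{ij}=(x_i-x_j)^2$ and $v=\sum_{i<j}v_{ij}$. Then $\sum_{i<j}v_{ij}^mR(v/v_{ij})$ is a translation-invariant form of degree $2m$ and a sum of squares. On a split, $v\in[k-1,k^2]$ and the form equals $vR(v)$, which lies within $\epsilon/3$ of one. ∎

The next theorem shows that convexity alone rules out this saving.

**THEOREM 4.5.** *There is an absolute constant $c>0$ such that every convex edge cost of order $r$ and distortion $D$ satisfies*
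$$D\ln^2(4D)\ge\frac{ck}{r\ln^2(2r)}.$$
*In particular, bounded distortion requires $r=\Omega(k/\ln^2k)$.*

*Proof.* Assume that $P$ is symmetric with values in $[1,D]$ on splits. Put
$$t=\lceil N/(2r)\rceil,\qquad L=\ln(4D),\qquad h=\min(1,L/r).$$
Let $z_1,\dots,z_t$ be independent Bernoulli($p$) variables, and define the polynomial
$$H(p)=\mathbb EP(1-h+hz_1,\dots,1-h+hz_t,0,\dots,0).\tag{10}$$
By (3), $0\le H\le D$ on $[0,1]$.

We first show that $H$ is steep at zero. When all $z_i$ vanish, the value of $P$ in (10) is at most $D(1-h)^r\le1/4$. When exactly one $z_i$ is one, (3) shows that it is at least $(1-(t-1)/N)^r\ge1/2$. Hence
$$H'(0)\ge t/4\ge k/(16r).\tag{11}$$

Next, we bound $H$ at a complex $p$ with $|p|\le2$. On the circle $|z|=5$, the function $1+2\operatorname{Re}(p/(z-1))$ is a probability density with respect to the uniform measure. Expanding it in a geometric series shows that $\mathbb Ez^j=p$ for all $j\ge1$. So (10) remains true when the $z_i$ are independent with this density.

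Write the complex argument of $P$ as $\mathbf x+\mathrm i\mathbf y$. For real $v$, the entries of $\mathbf x+v\mathbf y$ have range at most $1+10h(1+|v|)$. We apply (3) and the Poisson inequality for the upper half-plane to the polynomial $v\mapsto P(\mathbf x+v\mathbf y)$; estimates of this kind underlie the Markov inequalities of Harris [5]. This gives
$$\ln\frac{|P(\mathbf x+\mathrm i\mathbf y)|}D\le\frac r\pi\int_{-\infty}^\infty\frac{\ln(1+10h(1+|v|))}{1+v^2}\,dv=O\big(rh\ln(e/h)\big),$$
where the last bound follows by splitting the integral at $|v|=1/h$. Since $1\le rh\le L$, there is a positive integer $J=O(L\ln(2r))$ such that $|H(p)|\le De^J$ for $|p|\le2$.

Write $H(p)=\sum_ja_jT_j(2p-1)$. The disc $|p|\le2$ contains the Bernstein ellipse of $[0,1]$ with parameter $e$, so $|a_j|\le2De^{J-j}$ [16, Theorem 8.1]. The part of the series with $j>2J$ and its derivative are therefore $O(D)$ on $[0,1]$. The remaining part has degree at most $2J$ and is $O(D)$ on $[0,1]$. Markov's inequality yields $H'(0)=O(J^2D)$. Comparison with (11) proves the theorem. ∎

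## 5. Conclusion.

The cut function of a $k$-uniform hypergraph is exactly the value of a Laplacian tensor of order $O(k)$ that is a sum of even powers of linear forms. This answers the question of [3] when the order may be a constant multiple of $k$. At order $k$, the same holds up to a relative error that tends to zero. No convex edge cost of order $o(k/\ln^2k)$ has bounded distortion.

These results concern the objective that the Fiedler vector relaxes, and they give no guarantee for rounding that vector. We have also not determined the least exact order beyond a constant factor. Example 2 and Theorem 4.3 suggest that it equals $k$ for every even $k$, but this remains open for $k\ge8$.

## Appendix A. Proof of Lemma 3.1.

We call a quantity *negligible* if its modulus is at most $Ke^{Kt-\eta r}$ for all $t\ge0$ and all sufficiently large $r$, with absolute constants $K,\eta>0$. Multiplication by a fixed power of $r$ preserves this property.

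Expanding (5), we have $f_{\lambda,b}(t)=\phi(\lambda,b)+t^r(\lambda-b)^r/r!$, where
$$\phi(\lambda,b)=\sum_{j=1}^{r-1}\frac{t^j}{j!}\sum_{m=1}^j\binom jm\binom{r-j+m-1}{m-1}\lambda^m(-b)^{j-m}.$$
Note that $\phi/\lambda$ is a polynomial. We also put
$$g(\zeta)=\sum_{j=0}^{r-1}\frac{(t\zeta)^j}{j!\,(r-j)}.$$
For $x\ge0$, we have $\sum_{j\ge r}x^j/j!\le2^{-r}e^{2x}$. Hence, on any fixed bounded set,
$$f_{\lambda,b}(t)-\phi(\lambda,b)\quad\text{and}\quad rg(\zeta)-\zeta g'(\zeta)-e^{t\zeta}\quad\text{are negligible.}\tag{12}$$
Moreover, $rg(0)=1$ and $|g(\zeta)|\le e^{t|\zeta|}$. We begin with an exact integral along lines in the $(\lambda,b)$-plane.

**LEMMA A.1.** *For $z,\beta\in[0,9]$, let $\Psi(s)=\phi(zs,\beta(1+s))\,s^{-1}(1+s)^{-r}$. Then*
$$\int_0^\infty\Psi(s)\,ds=g(z-\beta)-g(-\beta).\tag{13}$$
*Moreover, for $0<s_0\le1$,*
$$\int_0^\infty|\Psi|\,ds\le e^{18t}\qquad\text{and}\qquad\int_{s_0}^\infty|\Psi|\,ds\le e^{72t-s_0r/4}.\tag{14}$$

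*Proof.* For positive integers $m,l$, the function
$$\varrho_{m,l}(s)=\frac{(m+l-1)!}{(m-1)!\,(l-1)!}\,s^{m-1}(1+s)^{-m-l}$$
is a probability density on $(0,\infty)$. Substitution gives
$$\Psi(s)=\sum_{j=1}^{r-1}\frac{t^j}{j!\,(r-j)}\sum_{m=1}^j\binom jmz^m(-\beta)^{j-m}\varrho_{m,r-j}(s).$$
This proves (13) and the first bound in (14).

Under $\varrho_{m,l}$, the variable $s/(1+s)$ is the $m$th smallest of $m+l-1$ independent uniform variables on $[0,1]$. Let $Y$ be binomial with parameters $m+l-1$ and $s_0/(1+s_0)$. Then
$$\int_{s_0}^\infty\varrho_{m,l}=\Pr(Y<m)\le2^m\,\mathbb E2^{-Y}\le2^m(1-s_0/4)^l.$$
For $l=r-j$ and $m\le j$, this is at most $4^je^{-s_0r/4}$. Summation gives the second bound. ∎

*Proof of Lemma 3.1.* We average (13) over $\beta$ near $8$, with $z=\zeta+\beta$ and $\zeta$ real. We rewrite the result as an integral over the fixed real box $B$, and then continue it analytically in $\zeta$.

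*Step 1: A change of variables.* Let $\Omega$ be the closed disc $|\zeta+4|\le7/2$, and let $\Omega_0=\Omega\cup\{0\}$. Consider the map
$$(s,\beta)\mapsto(\lambda,b)=\big((\zeta+\beta)s,\ \beta(1+s)\big).\tag{15}$$
It fixes $(0,8)$. Its Jacobian is $\zeta+\beta+\zeta s$, which equals $\zeta+8\ne0$ at that point for $\zeta\in\Omega_0$. By the implicit function theorem and compactness, (15) has a local inverse $(s,\beta)$ on a fixed neighborhood of $(0,8)$. This inverse is holomorphic in $(\zeta,\lambda,b)$ for $\zeta$ near $\Omega_0$, it is real for real arguments, and it does not depend on $r$ or $t$. At $\lambda=0$, we have
$$s=0,\qquad\beta=b,\qquad\partial s/\partial\lambda=1/(\zeta+b).$$

Let $W(\beta)=\sqrt{r/\pi}\,e^{-r(\beta-8)^2}$. In terms of the local inverse, define
$$\kappa_\zeta(\lambda,b)=W(\beta)(1+s)^{-r}\frac{\zeta+\beta}{\zeta+\beta+\zeta s}.$$
For real $\zeta\in\Omega_0$, the change of variables gives
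$$W(\beta)(1+s)^{-r}\,\frac{ds\,d\beta}s=\kappa_\zeta\,\frac{d\lambda\,db}\lambda.\tag{16}$$
We can write $\kappa_\zeta=W(b)e^{-r\lambda\gamma_\zeta}$, where
$$\gamma_\zeta=\frac1\lambda\Big[(\beta-8)^2-(b-8)^2+\ln(1+s)+\frac1r\ln\Big(1+\frac{\zeta s}{\zeta+\beta}\Big)\Big].$$
The bracket vanishes at $\lambda=0$, so $\gamma_\zeta$ is holomorphic. For small $\varepsilon$, uniformly on $B$ and for $\zeta\in\Omega_0$,
$$\gamma_\zeta=\frac1{\zeta+8}+O(\varepsilon+1/r)\qquad\text{and}\qquad\partial_\zeta\gamma_\zeta=O(1).\tag{17}$$
For $\zeta\in\Omega$, we have
$$\operatorname{Re}\Big(\frac1{\zeta+8}-\frac18\Big)=\frac{16-|\zeta+4|^2}{8|\zeta+8|^2}\ge\frac1{120},\qquad\Big|\frac1{\zeta+8}-\frac18\Big|\le\frac{15}8.$$
We now fix $\varepsilon$ sufficiently small. For large $r$, on $B$ and for $\zeta\in\Omega$,
$$\gamma_0>0,\qquad\operatorname{Re}(\gamma_\zeta-\gamma_0)\ge\frac1{150},\qquad|\gamma_\zeta-\gamma_0|\le2.\tag{18}$$
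In particular, $|\kappa_\zeta|\le\kappa_0\le\sqrt r$.

*Step 2: Real $\zeta$.* Let $\zeta\in\Omega_0$ be real. Put $z=\zeta+\beta$ in (13), multiply by $W(\beta)$, and integrate over $|\beta-8|\le1/4$. Up to a negligible error, the right side is $g(\zeta)-A$, where
$$A=\int_{|\beta-8|\le1/4}W(\beta)g(-\beta)\,d\beta$$
does not depend on $\zeta$.

Since $\varepsilon$ is small, the image of $B$ under the local inverse lies in $\{s>0,\ |\beta-8|\le1/4\}$. It contains $\{0<s\le s_0,\ |\beta-8|\le s_0\}$ for some absolute $s_0\in(0,1/4]$. The part of the double integral with $s>s_0$ is negligible by the second bound in (14). The part with $|\beta-8|>s_0$ is negligible by the first bound in (14) and the Gaussian tail of $W$. Both estimates hold for the absolute value of the integrand. By (16),
$$g(\zeta)-A-\iint_B\phi\,\kappa_\zeta\,\frac{d\lambda\,db}\lambda$$
is therefore negligible. Subtracting this from the same expression at $\zeta=0$, we find that
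$$R(\zeta)\equiv g(0)-g(\zeta)-\iint_B\phi\,(\kappa_0-\kappa_\zeta)\,\frac{d\lambda\,db}\lambda\tag{19}$$
is negligible, uniformly on the real diameter of $\Omega$.

*Step 3: Complex $\zeta$.* The function $R$ is holomorphic near $\Omega$. By (16) at $\zeta=0$ and (14),
$$\iint_B|\phi|\,\kappa_0\,\frac{d\lambda\,db}\lambda\le e^{18t}.$$
Since $|\kappa_\zeta|\le\kappa_0$, it follows that $|R|\le4e^{18t}$ on $\Omega$.

We use the two-constants theorem [13]. If a holomorphic function is bounded by $M$ on a half-disc and by $Me^{-a}$ on its diameter, then at an interior point $\zeta$ it is bounded by $Me^{-a\varpi(\zeta)}$. Here $\varpi(\zeta)$ is the harmonic measure of the diameter. In each half of $\Omega$, this measure is bounded below by a positive absolute constant on $|\zeta+4|\le3.3$. Hence $R$ is negligible on that disc. By Cauchy's estimate, $rR(\zeta)-\zeta R'(\zeta)$ is negligible for $|\zeta+4|\le\pi$.

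*Step 4: The weights.* Define
$$w_\zeta=\frac1\lambda(r-\zeta\partial_\zeta)(\kappa_0-\kappa_\zeta)=\frac{r\kappa_0}\lambda\big(1-e^{-r\lambda\Gamma}\big),$$
where
$$\Gamma=\gamma_\zeta-\gamma_0-\frac{\ln(1+\lambda\zeta\,\partial_\zeta\gamma_\zeta)}{r\lambda}.$$
These functions do not depend on $t$. By (17) and (18), we have $\operatorname{Re}\Gamma\ge1/200$ and $|\Gamma|\le3$ for large $r$. For any complex $a$ with $\operatorname{Re}a>0$,
$$|1-e^{-a}|\le|a|\int_0^1e^{-x\operatorname{Re}a}\,dx=\frac{|a|}{\operatorname{Re}a}\big(1-e^{-\operatorname{Re}a}\big)\le\frac{|a|}{\operatorname{Re}a}\operatorname{Re}(1-e^{-a}).$$
Taking $a=r\lambda\Gamma$ proves (6) and shows that $|w_\zeta|\le3r^{5/2}$.

Finally, apply $r-\zeta\partial_\zeta$ to (19). By Step 3 and (12), the quantity
$$1-e^{t\zeta}-\iint_Bw_\zeta\,\phi\,d\lambda\,db$$
is negligible for $|\zeta+4|\le\pi$. By (12) and the bound on $|w_\zeta|$, replacing $\phi$ by $f_{\lambda,b}(t)$ adds a negligible error. This is (7). ∎
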